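# Expressive power of tensor networks against arbitrary architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressive power theorems for tensor decompositions compare one architecture with another: recurrent with shallow, or convolutional with recurrent. We compare every tensor architecture with all neural networks at once. Consider a tensor network with bonds of size $q$, and let $q^{\omega}$ be the Hierarchical Tucker (HT) rank that its minimum cuts give for the best dimension tree. We prove that, for almost all weights, any network realizing the same score function has at least $q^{\sqrt{\omega}/8-o(1)}$ units, whatever its depth, wiring, weights and smooth activations. For planar tensor networks of bounded degree the exponent is $\Omega(\omega/\sqrt{\log\omega})$, so HT-Networks are nearly optimal among all architectures. Both results follow from a lower bound that depends only on the positions of the nonzero entries of a tensor. The proofs use the recent Euclidean price theorem of OpenAI.

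## 1 Introduction

Tensor decompositions are one of the few settings in which an architecture can be proved more expressive than another. Cohen et al. (2016) separated convolutional (HT) networks from shallow (CP) ones. Khrulkov et al. (2018) did the same for recurrent (Tensor Train, TT) networks and tabulated the cost of converting between the three.

These proofs choose a matricization on which the competing architecture has low rank. They leave open whether the function is hard, or whether a different architecture would compute it cheaply. A general network can add up terms that split the inputs in different ways, and then no single matricization has low rank.

In November 2026 Anthropic and OpenAI proved superpolynomial lower bounds for general arithmetic circuits, and such bounds are now known for several specific polynomials (Section 6). We use one of their tools to give a criterion covering all tensor architectures. There are three contributions.

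1. We prove that a family of tensor architectures can be simulated with a bounded exponent by *some* networks if and only if it can be so simulated by HT-Networks (Theorem 3).
2. For planar architectures of bounded degree, including two-dimensional recurrent networks, we determine the best exponent up to a factor $O(\sqrt{\log\omega})$ (Theorem 4).
3. We bound the network size of an arbitrary tensor in terms of the mutual information in its support (Theorems 1 and 2). For example, every tensor supported on a large code of relative distance above $2/3$ is hard, whatever its nonzero entries are.

## 2 Deep Learning and Tensor Networks

An object is given by $d\ge2$ feature vectors $\mathbf x_1,\dots,\mathbf x_d$. A real weight tensor $Y$ with $d$ modes defines the score function
$$l(\mathbf x_1,\dots,\mathbf x_d)=\langle Y,\mathbf x_1\otimes\dots\otimes\mathbf x_d\rangle .$$

A *network of size $s$* is a sequence of $s$ units. Each unit applies its own function $\mathbb R^2\to\mathbb R$ to two affine combinations of the inputs and the earlier units. The output is one more affine combination. The network *realizes* $Y$ if it equals $l$ near some input at which every unit's function is locally $d$ times continuously differentiable.

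This model includes sigmoids, products, divisions, gates and softmax attention. Rectifiers may also be present: after shrinking the open set of inputs, each rectifier has a positive, negative or identically zero argument. Depth, weights and reuse of units are unrestricted.

## 3 Tensor formats reminder

Logarithms are binary. We write $[d]=\{1,\dots,d\}$, $\bar A=[d]\setminus A$, and $v(A)=\sum_{i\in A}v_i$. The *support* of a tensor is the set of index words with nonzero entry.

### 3.1 Cut functions and width

A function $f$ on subsets of $[d]$ is *submodular* if $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$. If also $f(\emptyset)=0$, its *base polytope* is
$$B(f)=\{v\in\mathbb R^d:\ v([d])=f([d]),\ v(A)\le f(A)\text{ for all }A\}.$$
We use two facts due to Edmonds (1970). The increments of $f$ along any ordering of $[d]$ form a point of $B(f)$, and $B(f+f')=B(f)+B(f')$.

A *cut function* is a submodular $f\geq0$ with $f(\emptyset)=0$ and $f(A)=f(\bar A)$. A *dimension tree* splits $[d]$ recursively in two until only singletons remain. The *width* of $f$ is
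$$\omega=\min_{\text{trees}}\ \max_{\text{nodes }A}f(A).$$

### 3.2 General formats

A *format* is a loopless multigraph whose vertices are *cores* and $d$ *terminals*. Edges between cores are *bonds*. All other edges join a terminal to a core and are *legs*.

Every edge carries an index of size $q$, and parallel edges model larger sizes. Each core holds a tensor of weights. Summing over the bond indices gives a tensor whose $i$-th mode consists of the legs of terminal $i$. Paths give TT, trees give HT, and square grids give the format known as PEPS.

The cut function $f(A)$ of the format is the least number of edges separating the terminals in $A$ from those in $\bar A$. The matricization with rows $A$ has rank at most $q^{f(A)}$. The width of the format is the width of $f$.

### 3.3 Mixed rank

Let $\mathcal A$ be a family of subsets of $[d]$. Consider all sums $\sum_{A\in\mathcal A}Y_A$ in which the $A$-matricization of $Y_A$ has rank at most $r$. The *mixed rank* $\operatorname{rank}_{\mathcal A}Y$ is the least $r$ for which $Y$ lies in the complex Zariski closure of these sums.

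### 3.4 Euclidean prices

A tensor is *placed* by assigning a point of $\mathbb R^k$ to each index. For a finite $K\subset\mathbb R^k$ put
$$W(K)=\sqrt{2\pi}\;\mathbb E\max_{y\in K}\langle g,y\rangle ,$$
where $g$ is a standard Gaussian vector. In particular $W(\{u,v\})=\|u-v\|$. The *diagonal of size $M$ on $K$* has an index of size $M$ at each point of $K$, and is the indicator that all indices agree.

**Price theorem** (OpenAI; in the form of Zhu and Ren, 2026, Theorem 2.1 and Lemma 2.2). *For every prime $p$ and every $k$ there is a function $\operatorname{pr}\ge0$ on tensors over $\mathbb F_p$ placed in $\mathbb R^k$ such that:*

- **(P1)** *$\operatorname{pr}(T\otimes T')=\operatorname{pr}T+\operatorname{pr}T'$ for nonzero $T,T'$.*
- **(P2)** *A linear map applied jointly to the indices at one point does not increase the price.*
- **(P3)** *The diagonal of size $M$ on $K$ has price $W(K)\log M$.*
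- **(P4)** *If $T_1,\dots,T_t$ have the same placement, inside $K$, then $\operatorname{pr}\sum_jT_j\le\max_j\operatorname{pr}T_j+W(K)\log t$.*
- **(P5)** *The price of a fixed tensor is jointly convex in the positions of its indices.*

We need two consequences.

**(P6)** The *parity tensor* of an abelian group of order $M$ is the indicator that its indices sum to zero. If the exponent of the group divides $p-1$, the Fourier transform turns it into a diagonal. Its price on $K$ is then $W(K)\log M$.

**(P7)** Let each point assign integer weights to the joint values of its indices, with total weight nonnegative on the support of $T$. Then the part $T_0$ of total weight zero has $\operatorname{pr}T_0\le\operatorname{pr}T$. Indeed, $T_0^{\otimes n}$ is a sum of $n^{O(1)}$ coordinate restrictions of $T^{\otimes n}$, one for each tuple of local weights. Apply (P1), (P2) and (P4), and let $n\to\infty$.

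## 4 Architectures based on Tensor Decompositions

For a given dimension tree, a tensor has an HT-decomposition whose ranks are the matricization ranks at the nodes (Grasedyck, 2010). Each node multiplies the outputs of its two children in pairs. Hence **every tensor in a format of width $\omega$ is realized by an HT-Network of size at most $d\,q^{2\omega}$.**

The question is how much smaller an arbitrary network can be. Such a network has no fixed tree, but it does have small mixed rank. For a vector $\alpha\ge0$ of total $\theta>0$ put
$$\mathcal A_\alpha=\{A:\ \theta/3\le\alpha(A)\le2\theta/3\}.$$

**Lemma 1.** *Suppose a network of size $s$ realizes $Y$.*

*(a) The $\{i\}$-matricization of $Y$ has rank at most $2s$ for every $i$.*

*(b) If all $\alpha_i\le2\theta/3$, then $\operatorname{rank}_{\mathcal A_\alpha}Y\le(2d)^ds$.*

*Proof.* For a function $u$, let $u_S$ be its tensor of mixed derivatives at the given input, with one derivative in each $\mathbf x_i$, $i\in S$. Then $Y=l_{[d]}$ is a linear combination of the tensors $u_{[d]}$ of the units. The units depend on $\mathbf x_i$ only through $2s$ linear forms, which gives (a).

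Let a unit $u$ have arguments $v,v'$. Call a tensor on $S$ a *product of $u$* if it is obtained by partitioning $S$ and multiplying one factor $v_B$ or $v'_B$ for each block $B$. There are at most $(2d)^d$ of these. By the chain rule they span a space containing $u_S$.

Let $\mathcal M$ be spanned by all tensors $P\otimes T$, where $P$ is a product of some unit on some $A\in\mathcal A_\alpha$ and $T$ is arbitrary on $\bar A$. Its elements have mixed rank at most $(2d)^ds$. We show by induction on $u$ that $u_S\otimes T\in\mathcal M$ whenever $\alpha(S)>2\theta/3$.

Consider a product of $u$ on $S$. A block $B$ of weight above $2\theta/3$ has at least two elements, so its factor is a combination of tensors $u'_B$ of earlier units, and induction applies. If there is no such block, some union of blocks belongs to $\mathcal A_\alpha$, and the term lies in $\mathcal M$ by definition. Taking $S=[d]$ proves (b). ∎

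## 5 Theoretical Analysis

We first bound the mixed rank of a tensor from its support. We then relate this bound to width, and finally exhibit a suitable tensor in every format. Throughout, $d$ is fixed and $q\to\infty$.

A family of sets $C_q$ of words of length $d$ has *profile* $h$ if:

- $h$ is monotone and submodular, $h(\emptyset)=0$, and $|C_q|=q^{h([d])+o(1)}$;
- for a $q^{-o(1)}$ fraction of the words $x\in C_q$, called *typical*, and for every $S$, at most $q^{h([d])-h(S)+o(1)}$ words of $C_q$ agree with $x$ on $S$.

The error terms are uniform in $x$. The associated cut function is the mutual information
$$f(A)=h(A)+h(\bar A)-h([d]).$$
For example, let $C_q$ be the $\lfloor\log q\rfloor$-th Cartesian power of any set $C$. By the law of large numbers, $h(S)$ is the entropy of $x_S$ for a uniform $x\in C$. For linear codes over $\mathbb F_q$ with a given matroid, $h$ is the rank function.

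### 5.1 Two lemmas on prices

**Lemma 2.** *Let $M$ be a power of two. Suppose $T\neq0$ has an index in $\{0,\dots,M-1\}$ at each point of $K$, and these indices agree on its support. Let $T'$ have one more copy of this index at a point $z\notin K$. Let $M'$ be the least power of two with $M'\ge(|K|+1)M$. If $p\equiv1\pmod{M'}$, then*
$$\operatorname{pr}T'\le\operatorname{pr}T+W(K\cup\{z\})\log M'-W(K)\log M .$$

*Proof.* Call the common index $c$ and put $\kappa=|K|$. Multiply $T$ by the parity tensor of $\mathbb Z_{M'}$, with indices $v_1,\dots,v_\kappa$ on $K$ and $v_0$ at $z$. This adds $W(K\cup\{z\})\log M'$ to the price.

By local maps, substitute $v_0=c'$, $v_1=u_1-c$, and $v_j=u_j$ for $j\ge2$. Here $c',u_2,\dots,u_\kappa\in[0,M)$ and $u_1\in(-\kappa M,0]$ are integers. In these ranges the parity condition is the integer equation $\sum_ju_j=c-c'$.

Assign the weight $c'^2$ at $z$, the weight $2cu_j$ at the $j$-th point of $K$, and a further $-c^2$ at the first point. On the support the total is $(c-c')^2$. The part of weight zero is $T'$ times the indicator of $\sum_j u_j=0$. Reducing $u_1$ modulo $M$ turns that indicator into the parity tensor of $\mathbb Z_M$ on $K$. Now apply (P7), (P1) and (P6). ∎

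For $k\ge2$ and $\sigma\in\{\pm1\}^k$ put
$$F_\sigma=\{\sigma_1e_1,\dots,\sigma_ke_k\},\qquad\Gamma=\sum_\sigma W(F_\sigma\cup\{0\}).$$
Let $Z$ be a tensor over $\mathbb F_p$ with support $C$. Suppose we are given a map $\pi^\sigma$ from words to $\mathbb F_2^b$ for each $\sigma$. Call $x\in C$ *isolated* if, for every $\sigma$, no other word of $C$ has the same image.

The *encoding* of $Z$ splits each image into $k$ additive shares:
$$U(w)=\sum_xZ(x)\prod_\sigma\mathbf 1\big[w_{\sigma1}+\dots+w_{\sigma k}=\pi^\sigma(x)\big].\tag{1}$$
The share with index $t=(\sigma,j)$ is placed at $y_t=\sigma_je_j$. A generic half-space through the origin thus contains all the shares of exactly one $\sigma$.

**Lemma 3.** *For every $k\geq2$ and $\delta>0$ there is an integer $\Lambda$ with the following property. If $|C|\le2^b$, at least $2^{b-\eta}$ words are isolated, and $p\equiv1\pmod{2^{b+\Lambda}}$, then*
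$$\operatorname{pr}U\ge(\Gamma-\delta)b-\Lambda(\eta+1).$$

*Proof.* Put $m=2^k(k-1)+1$. The support of $U$ has at most $2^{mb}$ elements, and at least $2^{mb-\eta}$ of them come from isolated words. Fix $0<\varepsilon<1/4$ and put $\lambda=1/(1-\varepsilon)$. Choose a finite set $P$ of unit vectors such that $\mu(g):=\max_{v\in P}\langle g,v\rangle\ge(1-\varepsilon)\|g\|$ for all $g$.

*Spreading the shares.* Make one copy of each share for every $v\in P$. If all copies of $t$ are placed at $y_t$, the price is $\operatorname{pr}U$. If the $v$-th copies are placed at $v$, the tensor is a rescaled diagonal on $P$. Now place the copies of $t$ on $K_t=(1-\varepsilon)P+\varepsilon y_t$, and call the result $U_0$. By (P5),
$$\operatorname{pr}U_0\le(1-\varepsilon)W(P)\,mb+\varepsilon\operatorname{pr}U.\tag{2}$$

*Extracting a diagonal.* For a vector $z$ with sign pattern $\tau$, define a set $I(z)$ of $m$ shares. Keep all shares of $\tau$. For every $\sigma\ne\tau$, keep all shares except one that minimizes $\sigma_jz_j$. Break ties by a fixed rule.

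List the points of $\lambda P$ as $z_1,\dots,z_J$. At step $l$, use Lemma 2 to copy the shares in $I(z_l)$ to $z_l$. Then apply the following local map at $z_l$, whose sign pattern we call $\tau$. If the shares of $\tau$ sum to $\pi^\tau(x)$ for an isolated $x$, append the missing shares, which $x$ determines. Otherwise return zero.

After step $l$, every share $t$ is held on $K_t^l=K_t\cup\{z_1,\dots,z_l\}$. At the end, sum out the copies on the sets $K_t$. This leaves a rescaled diagonal of size at least $2^{mb-\eta}$ on $\lambda P$. Therefore
$$\lambda W(P)(mb-\eta)\le\operatorname{pr}U_0+b\,\Sigma+O_{k,\varepsilon}(1),\qquad
\Sigma=\sum_l\sum_{t\in I(z_l)}\big(W(K_t^l)-W(K_t^{l-1})\big).\tag{3}$$

*The cost of copying.* Write $\Sigma=\sqrt{2\pi}\,\mathbb E\,c(g)$, where $c(g)$ is the same sum with $W(K)$ replaced by $\max_{y\in K}\langle g,y\rangle$. Over all steps, the maximum for share $t$ grows from
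$$\kappa_t(g)=(1-\varepsilon)\mu(g)+\varepsilon\langle g,y_t\rangle\in\big[(1-3\varepsilon)\|g\|,\ \|g\|\big]$$
to $\lambda\mu(g)$. It grows at step $l$ only if $\langle g,z_l\rangle>(1-3\varepsilon)\|g\|$. In that case the unit vectors in the directions of $g$ and $z_l$ are within $\sqrt{8\varepsilon}$ of each other.

If $I$ is constant on this neighbourhood of the direction of $g$, the sum telescopes to
$$c_0(g)=\sum_{t\in I(g)}\big(\lambda\mu(g)-\kappa_t(g)\big).$$
The function $I$ is locally constant outside finitely many hyperplanes, so the remaining directions have probability tending to zero with $\varepsilon$. For every $g$, both $c(g)$ and $c_0(g)$ lie in $[0,5\varepsilon k2^k\|g\|]$. Hence $\mathbb Ec=\mathbb Ec_0+o(\varepsilon)$, with an error bound depending only on $k$ and $\varepsilon$.

Since $\sum_ty_t=0$, for almost every $g$ we have
$$\sum_{t\in I(g)}\langle g,y_t\rangle=-\sum_\sigma\min\big(0,\min_j\sigma_jg_j\big)=\sum_\sigma\max\big(0,\max_j\sigma_jg_j\big).$$
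It follows that
$$\Sigma=m(\lambda-1+\varepsilon)W(P)-\varepsilon\Gamma+o(\varepsilon).$$
Substitute this and (2) into (3). The terms containing $W(P)mb$ cancel, leaving
$$\varepsilon\operatorname{pr}U\ge\big(\varepsilon\Gamma-o(\varepsilon)\big)b-\lambda W(P)\eta-O_{k,\varepsilon}(1).$$
Choose $\varepsilon$ small in terms of $\delta$, and then $\Lambda$ large enough for these constants and for Lemma 2. ∎

### 5.2 A lower bound on mixed rank

**Theorem 1.** *Let the supports of the tensors $Y_q$ have a profile with cut function $f$. Choose any vectors $D^\sigma\in B(f)$, $\sigma\in\{\pm1\}^k$, and put*
$$a(A)=\mathbb E_\sigma\big[D^\sigma(A)\,\sigma\big]\in\mathbb R^k,$$
*where $\sigma$ is uniform. Then for every nonempty family $\mathcal A$,*
$$\log_q\operatorname{rank}_{\mathcal A}Y_q\ \ge\ \min_{A\in\mathcal A}\|a(A)\|-o(1).$$

*Proof.* We may assume that $k\ge2$ and that all $a(A)\ne0$. The polytope $B(f)$ is symmetric about the origin. Replacing $D^\sigma$ by $(D^\sigma-D^{-\sigma})/2$ preserves $a$, so we may assume $D^{-\sigma}=-D^\sigma$.

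The base polytope of $A\mapsto h(\bar A)-h([d])$ is $-B(h)$, so $B(f)=B(h)-B(h)$. We can therefore choose $R^\sigma\in B(h)$ with $D^\sigma=R^\sigma-R^{-\sigma}$. These vectors satisfy
$$R^\sigma(S)\ge h([d])-h(\bar S)\ge0.\tag{4}$$

*Hashing.* Write $Y=Y_q$, let $C$ be its support, and put $r=\operatorname{rank}_{\mathcal A}Y$. For each $i$ and $\sigma$, choose an independent random function from the $i$-th alphabet to strings of
$$b_i^\sigma=(R_i^\sigma+o(1))\log q$$
bits. The excess over $R_i^\sigma\log q$ is chosen to exceed the errors in the profile by at least $d+k+1$ bits. We pad so that all totals $b^\sigma([d])$ equal one number $b\ge\log|C|$. Let $\pi^\sigma$ concatenate these $d$ functions.

A word differing from $x$ exactly on $S\neq\emptyset$ collides with it under $\pi^\sigma$ with probability $2^{-b^\sigma(S)}$. By (4) and a union bound over words, sets $S$ and signs $\sigma$, a typical $x$ is isolated with probability at least $1/2$. Fix functions that isolate half of the typical words. There are then $2^{b-\eta}$ isolated words, with $\eta=o(\log q)$.

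*Passing to a prime field.* Let $Y^{\boxtimes n}$ be the $n$-th tensor power, with the copies of each mode grouped. Consider the sum $\sum_AP_AQ_A$, where $P_AQ_A$ is an $A$-matricization with inner dimension $r$ and all entries of $P_A,Q_A$ are indeterminates. Expand its $n$-th power, first by the list $(A_1,\dots,A_n)$ of chosen terms and then by monomials.

This gives at most $|\mathcal A|^nn^{O(1)}$ integer coefficient arrays $T_j$. If $A$ occurs $n_A$ times in the list, then $T_j$ is a product over $A$ of tensors that factor across $A$, over the integers, with inner dimension $r^{n_A}$.

A linear form $\ell$ vanishing on all $T_j$ gives a polynomial $T\mapsto\ell(T^{\boxtimes n})$ that vanishes on the closure defining mixed rank. So $Y^{\boxtimes n}$ lies in the span of the $T_j$. The arrays in this span that vanish outside $C^n$ form a subspace defined over $\mathbb Q$. Hence some integer combination $Z$ of the $T_j$ has support exactly $C^n$.

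Fix $\delta>0$ and take $\Lambda$ from Lemma 3. Reduce $Z$ modulo a prime $p\equiv1\pmod{2^{nb+\Lambda}}$ that divides none of its nonzero entries. Let $U$ be its encoding (1), with $\pi^\sigma$ applied to each of the $n$ copies. Lemma 3 gives
$$\operatorname{pr}U\ge n\big((\Gamma-\delta)b-\Lambda\eta\big)-\Lambda.\tag{5}$$

*An upper bound on the price.* Choose a point $u_A$ for each $A\in\mathcal A$. The encoding of $T_j$ can be built from the following tensors:

- for each $A$, a diagonal of size $r^{n_A}$ on $\{u_A,0\}$;
- for each copy $l$ and each $\sigma$, a parity tensor on $F_\sigma\cup\{u_{A_l}\}$ with $b^\sigma(A_l)$ bits, and one on $F_\sigma\cup\{0\}$ with $b^\sigma(\bar A_l)$ bits.

To do so, apply the hash functions to the two factors of each factorization. Contract the first factor with these tensors at $u_A$, and the second at $0$. Put
$$\Phi_A=\|u_A\|\log r+\sum_\sigma b^\sigma(A)\big(W(F_\sigma\cup\{u_A\})-W(F_\sigma\cup\{0\})\big).$$
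The encoding of $T_j$ has price at most $n(\Gamma b+\max_A\Phi_A)$. Encoding is linear, so by (P4) summing over $j$ adds at most $O_k(dn)+O(\log n)$. Compare with (5) and let $n\to\infty$:
$$\max_A\Phi_A\ge-\delta b-\Lambda\eta-O_k(d).$$

Let $e=\liminf\log_qr$, which we may assume finite. Divide by $\log q$, let $q\to\infty$ along a subsequence attaining $e$, and then let $\delta\to0$. For every choice of the points $u_A$,
$$\max_A\Big[e\|u_A\|+\sum_\sigma R^\sigma(A)\big(W(F_\sigma\cup\{u_A\})-W(F_\sigma\cup\{0\})\big)\Big]\ge0.\tag{6}$$

By dominated convergence, the gradient of $u\mapsto W(F_\sigma\cup\{u\})$ at $0$ is
$$\sqrt{2\pi}\;\mathbb E\big[g\,\mathbf 1[\sigma_jg_j<0\text{ for all }j]\big]=-2^{1-k}\sigma .$$
So the sum in (6) has gradient $-2\,\mathbb E_\sigma[R^\sigma(A)\sigma]=-a(A)$. Take $u_A=\rho\,a(A)/\|a(A)\|$ and let $\rho\downarrow0$. Then (6) gives $\max_A(e-\|a(A)\|)\ge0$. ∎

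### 5.3 From width to network size

**Lemma 4.** *Let $f$ be a cut function of width $\omega$, and let $\beta=\max_if(\{i\})$. There is $\alpha\in[0,\beta]^d$ of total at least $\omega-\beta$ such that*
$$f(A)\ge\min\big(\alpha(A),\alpha(\bar A)\big)\quad\text{for all }A.\tag{7}$$
*If $f$ is integer-valued, $\alpha$ can be chosen integral.*

*Proof.* Suppose not. Then $\beta<\omega$, since otherwise $\alpha=0$ works. We show that every $S$ with $|S|\ge2$ and $f(S)<\omega$ splits into two nonempty sets on which $f<\omega$. Starting from $[d]$, this contradicts the definition of width.

If $f(S)<\omega-\beta$, split off any one element. Otherwise, for $X\subseteq\bar S$, put $\rho(X)=\min\{f(X'):X\subseteq X'\subseteq\bar S\}$. This function is monotone and submodular. Its increments along an ordering give a vector $\alpha\ge0$ supported on $\bar S$, of total $f(S)$, with $\alpha(X)\le f(X)$ for $X\subseteq\bar S$.

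By assumption some $A$ violates (7). Then $f(A\cap\bar S)\ge\alpha(A)>f(A)$, and submodularity gives
$$f(S\setminus A)=f(A\cup\bar S)\le f(A)+f(\bar S)-f(A\cap\bar S)<f(S).$$
The same argument for $\bar A$ gives $f(S\cap A)<f(S)$. Neither set can equal $S$, so they form the required split. ∎

**Theorem 2.** *Let the supports of $Y_q$ have a profile whose cut function $f$ has width $\omega$. Every network realizing $Y_q$ has size at least $q^{\omega/(10\sqrt d)-o(1)}$. If $f$ is integer-valued, its size is also at least $q^{\sqrt\omega/8-o(1)}$.*

*Proof.* Assume $\omega>0$. Suppose first that $f(\{i\})\ge2\omega/5$ for some $i$. Take $D\in B(f)$ with $D_i=f(\{i\})$, and apply Theorem 1 with $D^\sigma=\sigma_1D$ and $\mathcal A=\{\{i\}\}$. Lemma 1(a) gives the exponent $2\omega/5$, which suffices for both claims.

Otherwise Lemma 4 gives $\alpha$ of total $\theta\ge3\omega/5$, with all $\alpha_i\le2\theta/3$. Take $k=d$ and
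$$D_i^\sigma=\frac{\alpha_i}2\Big(\sigma_i-\frac1\theta\sum_j\alpha_j\sigma_j\Big).$$
These coordinates sum to zero and satisfy $|D_i^\sigma|\le\alpha_i$. By (7), $D^\sigma\in B(f)$. Moreover,
$$a(A)_j=\frac{\alpha_j}2\Big(\mathbf 1[j\in A]-\frac{\alpha(A)}\theta\Big),$$
so $\|a(A)\|\ge\|\alpha\|/6$ for all $A\in\mathcal A_\alpha$. Apply Theorem 1 and Lemma 1(b). It remains to note that $\|\alpha\|\ge\theta/\sqrt d$, and that $\|\alpha\|\ge\sqrt\theta$ for integral $\alpha$. ∎

We can now prove the expressive power theorem for all formats.

**Theorem 3.** *Fix a format of width $\omega$. For all weights outside a set of Lebesgue measure zero, the least size $s$ of a network realizing the resulting tensor satisfies*
$$q^{\sqrt\omega/8-o(1)}\le s\le d\,q^{2\omega}.$$
*The term $o(1)$ depends only on the format and on $q$.*

*Proof.* The upper bound was given in Section 4. The proof of Theorem 2 bounds a mixed rank, and the weights for which a mixed rank is at most $r$ form an algebraic set. A proper algebraic set has measure zero. So it suffices to find tensors in the format whose profile has the format's cut function $f$.

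Let every edge carry a pair of elements of a prime field $\mathbb F_Q$. Give each core $v$ a vector of unknowns $t_v\in\mathbb F_Q^{\deg v}$, and a matrix $M_v$ mapping $t_v$ to one pair for each incident edge. Require the two ends of each bond to agree. The leg values of the solutions form a linear code $C$.

For $q=Q^2$, let each core be the indicator of the image of $M_v$. The resulting real tensor has support $C$. If there are $E$ bonds and $N$ legs, the linear system has $2E+N$ unknowns and $2E$ equations.

Fix $A$. By Menger's theorem there are $f(A)$ edge-disjoint paths from $A$ to $\bar A$ whose inner vertices are cores. Consider the square linear map that sends $t$ to:

- the $2E$ disagreements on the bonds;
- the pairs on the $A$-ends of the paths;
- the first coordinates on the $N-2f(A)$ unused legs.

This map is invertible for the following choice of the $M_v$. Where a path passes through a core, two unknowns give the common pair on its two edges. Each unused edge takes one unknown at each core that it meets. An unused bond gets $(t,0)$ at one end and $(0,t')$ at the other, and an unused leg gets $(t,0)$.

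The determinant is therefore a nonzero integer polynomial in the entries of the $M_v$. The same holds with the $\bar A$-ends of the paths. Choose integer matrices making all these determinants nonzero, for all $A$, and a prime $Q$ dividing none of them.

Then $\dim C=N$, and the projections of $C$ satisfy
$$\dim C_A+\dim C_{\bar A}-\dim C\ge4f(A)+(N-2f(A))-N=2f(A).$$
Equality holds. Indeed, our tensor is the indicator of $C$, whose $A$-matricization has rank $Q$ to the power of the left side, and this rank is at most $Q^{2f(A)}$.

For general $q$, take the $\lfloor\log_{Q^2}q\rfloor$-th tensor power of every core and pad with zeros. The supports have profile $h(S)=\frac12\dim C_S$, whose cut function is $f$. ∎

Thus a family of formats has networks of size $O(q^c)$ for one exponent $c$ exactly when its widths are bounded. The implied constant may depend on the format.

### 5.4 Planar formats

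In this subsection each core has exactly one leg, which is a mode of its own. We identify the format with its graph of bonds.

**Theorem 4.** *For almost all weights, every network realizing the tensor has size at least $q^{e-o(1)}$, where:*

*(a) $e=L/(60\sqrt{\log L})$ if the format has an $L\times L$ grid minor, with $L\ge2$ a power of two;*

*(b) $e=c_\Delta\,\omega/\sqrt{\log\omega}$ if the format is planar, has degree at most $\Delta$ and has width $\omega\ge2$. Here $c_\Delta>0$ depends only on $\Delta$.*

*Proof.* (a) Let $L=2^t$. We first route any demand $\xi\in\mathbb R^{L\times L}$, minus its mean, through the grid.

Let $\Pi_j$ average over dyadic squares of side $2^j$, and put $\xi_j=(\Pi_j-\Pi_{j+1})\xi$ for $0\le j<t$. These vectors are orthogonal and sum to $\xi$ minus its mean. On a dyadic square of side $2^{j+1}$, the vector $\xi_j$ has sum zero and is constant on each quadrant. Its entries are therefore at most $2^{-j}\|\xi_j\|$ in absolute value.

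Inside each such square, route the deviations from the row means along the rows, and then route the row means along the columns. Each edge carries at most $\|\xi_j\|$. Summing over $j$ gives a flow, linear in $\xi$, with at most $\sqrt t\,\|\xi\|$ on each edge.

Now realize the grid as a minor. In each branch set take a minimal tree joining the endpoints of its at most four grid edges, and call one of these endpoints the *root*. The resulting subgraph $H$ has degree at most four. Extend the flow along the trees, so that the demands sit at the roots. The flow on an oriented edge $\epsilon$ of $H$ is then $\langle\varphi_\epsilon,\xi\rangle$ for a vector with $\|\varphi_\epsilon\|\le4\sqrt t$.

Give each edge of $H$ a label from an alphabet of size $\lfloor q^{1/4}\rfloor$, and let each core write its incident labels on its leg. The support has a profile whose cut function $f'(A)$ is one quarter of the number of edges of $H$ leaving $A$.

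Take $k=L^2$. Khintchine's inequality gives $\mathbb E|\langle u,\sigma\rangle|\ge\|u\|/\sqrt3$. By the Hahn–Banach theorem there are functions $\chi_\epsilon$ on $\{\pm1\}^k$ with
$$\mathbb E[\chi_\epsilon(\sigma)\sigma]=\varphi_\epsilon,\qquad|\chi_\epsilon|\le4\sqrt{3t}.$$
Let $D^\sigma$ be the divergence of the flow $\chi_\epsilon(\sigma)/(16\sqrt{3t})$. This flow is at most $1/4$ on each edge, so $D^\sigma\in B(f')$.

Let $\alpha$ be the indicator of the roots. If $A\in\mathcal A_\alpha$ contains the set $X$ of roots, then $\gamma=|X|/L^2\in[1/3,2/3]$, and
$$\|a(A)\|=\frac{\|\mathbf 1_X-\gamma\mathbf 1\|}{16\sqrt{3t}}=\frac{L\sqrt{\gamma(1-\gamma)}}{16\sqrt{3t}}\ge\frac{L}{60\sqrt t}.$$
Apply Theorem 1 and Lemma 1(b), and pass to almost all weights as in Theorem 3.

(b) Let $\tau$ be the treewidth of the graph. The width $\omega$ is at most its carving width, which is at most $\Delta(\tau+1)$ (Bienstock, 1990). A planar graph has a grid minor of side $\Omega(\tau)$ (Robertson et al., 1994). Use (a) for large $\omega$, and Theorem 3 for bounded $\omega$. ∎

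Table 1 collects the results.

**Table 1.** Exponent of $q$ in the size needed to realize almost any tensor of a format.

| Format | Any network needs | An HT-Network achieves |
|---|---|---|
| Arbitrary, width $\omega$ | $\sqrt\omega/8$ | $2\omega$ |
| Planar, bounded degree | $\Omega(\omega/\sqrt{\log\omega})$ | $2\omega$ |
| $L\times L$ grid | $\Omega(L/\sqrt{\log L})$ | $2L+2$ |

**Example that is hard for every choice of entries.** Suppose $Y_q$ has $q^{R+o(1)}$ nonzero entries, and any two words of its support agree in fewer than $d/3$ positions. Then every network realizing it has size at least $q^{R/(10\sqrt d)-o(1)}$. No algebraic structure of the support is needed.

To see this, let $P_S(x)$ be the fraction of the support that agrees with $x$ on $S$. For a uniform $x$ in the support,
$$\mathbb E\,\frac{P_SP_T}{P_{S\cup T}P_{S\cap T}}\le1 .$$
By Markov's inequality, $S\mapsto-\log_qP_S(x)$ is submodular up to $o(1)$ for half of the words. Sort these functions into boxes of side $1/\log q$ and keep the fullest box. This shows that every subsequence has a further subsequence with a profile $h$, and $h(S)=R$ whenever $|S|\ge d/3$. Every dimension tree has a node with $d/3\le|A|\le2d/3$, so $\omega\ge R$. Now apply Theorem 2.

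**The case of equal cores.** A two-dimensional multiplicative RNN applies one shared cell at each patch of an $L\times L$ image. It is the grid format with equal cores, with the outer bonds closed by a fixed basis vector. When $L$ is a power of two, the tensor used in Theorem 4(a) has this form. The bound therefore holds for almost every shared cell. Scanning the image row by row gives a TT-Network of width $q^{L+1}$, and no architecture improves on its exponent by more than a factor $O(\sqrt{\log L})$.

## 6 Related work

The correspondence between decompositions and architectures, and the passage from one hard example to almost all weights, follow Cohen et al. (2016) and Khrulkov et al. (2018). Markov and Shi (2008) bounded the cost of contraction in terms of treewidth. Lower bounds of this kind were known under complexity assumptions (Marx, 2010) and for monotone circuits (Komarath et al., 2022). Cancellation does matter: the sum-of-squares formulas of Hrubeš (2024) show that a mixed rank can be polynomially smaller than each of the matricization ranks involved.

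Superpolynomial bounds for general circuits are due to Anthropic (2026) and OpenAI (2026b). Raz (2026) applied the price theorem to noncommutative circuits. OpenAI also obtained bounds for paths, trees and grids. We know that work only through the accounts of Raz and of Zhu and Ren, and have not compared its grid exponent with Theorem 4(a).

The closest work is Zhu and Ren (2026). They prove the bound $q^{(1/2-o(1))\sqrt d}$ for arbitrary weights on codes in which every assignment to half of the coordinates extends uniquely. Their constant is better than ours, and their bounds allow $d$ to grow with $q$. From them we take the passage to a prime field, the use of secret sharing, and the idea of bounding a price by the entropy of a support. Lemma 3 is a bound of this kind, which they trace to a Gaussian cut formula of OpenAI. What is new in Theorem 1 is that every orthant has its own vector of hashing rates, in the sense of Slepian and Wolf (1973). This removes all assumptions on the support and makes the connection to width possible.

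Lemma 1 adapts the standard balanced decomposition of circuits. The quadratic weights in Lemma 2 go back to Strassen, and we recall this use of them from OpenAI (2026a). Lemma 4 is a weighted form of an argument of Oum and Seymour (2006). The dyadic routing in Theorem 4 follows Ajtai et al. (1984).

## 7 Conclusion

The best HT-rank decides whether a family of tensor architectures can be simulated with a bounded exponent by any network with smooth units. For planar architectures of bounded degree it also gives nearly the right exponent.

For general formats a gap between $\sqrt\omega$ and $\omega$ remains. The bounds concern a fixed format with growing bond size, and they concern exact realization. Bounds exponential in the number of inputs, and bounds for approximation to a fixed accuracy, do not follow from these proofs.
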